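\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[hmarginratio={1:1}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\mesh}{mesh}

\begin{document}
\title{Universally consistent manifold learning in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Manifold learning, manifold reconstruction, universal consistency, controlled topology, Wasserstein space.}

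\begin{abstract}
Consistency theorems in manifold learning usually assume that the observed distances are regular at small scales. We show that this is not needed to recover the manifold itself. A rule which knows only the dimension reconstructs every closed triangulable manifold up to homeomorphism, for every compatible metric, provided that the mass of small balls is bounded below by some power of the radius. The cohomology ring can be recovered in polynomial time. We also characterize the topological invariants which can be learned on a family of polyhedra of bounded dimension. No nonconstant invariant can be learned if the dimension is unknown, if the manifolds have boundary, or if the mass bound is dropped.
\end{abstract}

\maketitle

\section{Introduction}

Let $\M$ be a closed manifold of dimension $m$ which is topologically embedded in a metric space $(X,d)$, and suppose that we see only the pairwise distances between random points $x_1,\dots,x_n$ of $\M$. Xu and Singer \cite{XS} formulated this version of the manifold learning problem and asked what such data reveal about $\M$. They showed that graph Laplacians converge pointwise when $d^2$ agrees with a squared geodesic distance up to a fourth order error. For the metrics which motivate the question, this hypothesis can be hard to verify (the Wasserstein distance) or false (the $L^2$ distance between images with edges). Guarantees for methods which estimate topology rest on hypotheses of a similar kind, such as positive reach or positive weak feature size.

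The following example shows the difficulty. Pull infinitely many pairs of fingers out of a sphere in $\R^3$, the $j$th pair having size $2^{-j}$, and bring the two tips of that pair to within a distance $\gamma_j$ of each other. This can be done with a Lipschitz embedding, however fast $\gamma_j$ tends to zero. Until the sample resolves the gap $\gamma_j$, the $j$th pair looks like a handle. By the time it does, many further pairs have come into view. Thus spurious handles are visible at every large sample size, and a method which discards them must still keep a true handle of any size.

We show that the manifold can nevertheless be recovered. The only hypothesis is that no part of it is sampled too rarely.

\begin{assumption}\label{ass}
The points $x_1,x_2,\dots$ are drawn i.i.d.\ from a Borel probability measure $\mu$, and there are $a,b>0$ such that
\[
\mu\{y\in\M: d(x,y)<r\}\ge a r^b\qquad\text{for all }x\in\M,\ 0<r\le1 .
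\]
\end{assumption}

We call $b$ the \emph{exponent}. Neither $a$ nor $b$ is known. If $\M$ is smooth, $\mu$ has a density bounded away from zero and the embedding is $\gamma$-H\"older, then Assumption \ref{ass} holds with $b=m/\gamma$. No lower bound on $d$ is imposed.

The first main result concerns a simple rule: \emph{among all clusterings of the data whose nerve is a closed $m$-manifold, choose one whose largest cluster has the smallest diameter}. Almost surely, for all large $n$, this nerve is homeomorphic to $\M$, by a homeomorphism which puts each simplex close to its data points (Theorem \ref{thm:main}). The proof rests on a theorem of Ferry about maps with small fibers. The rule involves an exhaustive search, so we also give a polynomial-time algorithm which recovers the cohomology ring, and hence the homeomorphism type of a surface (Theorem \ref{thm:coh}). The choice of metric affects only the number of samples needed, which we bound in Proposition \ref{prop:nonasymp}.

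The second main result is a converse. A topological invariant can be learned on a family of polyhedra of bounded dimension if and only if it is preserved by continuous surjections with sufficiently small fibers, and in that case the same rule learns it (Theorem \ref{thm:char}). This gives a dichotomy for closed manifolds. If the dimension is known, every topological invariant can be learned. If it is unknown, no nonconstant invariant can. The dimension need not be supplied when $b<m+1$, which covers all Lipschitz embeddings sampled from a density bounded away from zero, and the number $m+1$ cannot be increased (Theorem \ref{thm:dim}). Finally, if Assumption \ref{ass} is dropped, no two manifolds can be told apart, even from uniform samples (Proposition \ref{prop:nomass}).

Section \ref{sec:background} introduces the topological tools and discusses earlier work. Section \ref{sec:recon} contains the reconstruction theorems, and Section \ref{sec:char} their converse. Section \ref{sec:examples} treats Wasserstein distances, images with edges and divergences.

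\subsection{Notation and assumptions}
A \emph{polyhedron} is a compact connected triangulable space of positive dimension. A \emph{closed manifold} is a polyhedron which is a topological manifold without boundary; every compact connected smooth manifold of positive dimension without boundary is one. We identify a simplicial complex with its underlying space. The \emph{carrier} of a point is the smallest closed simplex containing it, and $\St(v)$ is the closed star of a vertex $v$. Families of polyhedra are closed under homeomorphism. We write $[n]=\{1,\dots,n\}$.

We regard $d$ as a metric on $\M$. It is always \emph{compatible}, meaning that it induces the topology of $\M$. The input is a symmetric nonnegative $n\times n$ matrix $D$ with zero diagonal. It has \emph{resolution $\delta$} if every point of $\M$ is within $\delta$ of some $x_i$ and
\[
|D_{ij}-d(x_i,x_j)|\le\delta\qquad\text{for all }i,j\in[n].
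\]
The positive results allow such errors in the distances. The impossibility results of Section \ref{sec:char} hold for exact distances.

\section{Background}\label{sec:background}

\subsection{Complexes built from data}
For $s\ge0$, the Vietoris--Rips complex $R_s$ has as simplices the subsets of $[n]$ on which all $D_{ij}\le s$. Suppose that $D$ has resolution $\delta$. The functions $\max(0,2\delta-d(x,x_i))$, normalized to have sum one, are the barycentric coordinates of a continuous map
\[
\phi\colon\M\to R_{5\delta}.
\]
Indeed, they do not all vanish at any point, and if the $i$th and the $j$th are both positive at some point, then $D_{ij}<5\delta$. This is Alexandroff's map to a nerve. We also write $\phi$ for its composition with the inclusion into $R_s$, $s\ge5\delta$.

A \emph{clustering} is a surjection $c$ from $[n]$ onto a set of clusters. Its \emph{width} is
\[
w(c)=\max\{D_{ij}:c(i)=c(j)\}.
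\]
Its \emph{nerve} $T(c)$ is the complex whose simplices are the images under $c$ of the simplices of $R_{5\delta}$. Thus $c$ extends to a simplicial map $R_{5\delta}\to T(c)$. For Voronoi clusterings, $T(c)$ is the graph induced complex of Dey, Fan and Wang \cite{DFW}.

\subsection{Maps with small fibers}
An \emph{$\eps$-map} is a continuous surjection whose fibers have diameter less than $\eps$; see \cite{MS}. We use the following result, which is due to Ferry \cite{Ferry} for $m\ge5$.

\begin{theorem}\label{thm:ferry}
Let $(\M,d)$ be a closed $m$-manifold and let $\alpha>0$. There is $\eps>0$ such that, for every $\eps$-map $G$ of $\M$ onto a closed $m$-manifold $\cN$, there is a homeomorphism $h\colon\cN\to\M$ with $d(h(G(x)),x)<\alpha$ for all $x\in\M$.
\end{theorem}

It is essential that $\eps$ does not depend on $\cN$. Theorem \ref{thm:ferry} follows from the $\alpha$-approximation theorem, which is now known in all dimensions. Appendix \ref{app:ferry} states that theorem and gives the deduction.

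\subsection{Related work}
Graph Laplacians and Dirichlet energies built from non-Euclidean distances are studied in \cite{KMZS,XS,Xu,ORST}, and submanifolds of Wasserstein space in \cite{HMST}. These works recover a differential operator or a geodesic distance, and they assume that the observed distances behave like a norm at small scales.

Topology can be recovered from samples of sets with positive reach \cite{NSW,BG}, positive $\mu$-reach \cite{CCL} or positive weak feature size \cite{CL}, and from metric spaces close to a Riemannian manifold \cite{Lat,FIKLN}. None of these hypotheses follows from Assumption \ref{ass}. That assumption is standard in the estimation of persistence diagrams \cite{CGLM}. However, convergence of diagrams does not tell us whether a bar starts at zero or just after it, which is the issue in the example above.

The $\alpha$-approximation theorem was used by Grove, Petersen and Wu \cite{GPW} to prove finiteness theorems for manifolds with a common modulus of local contractibility. Here there is no common modulus. The possibility of deciding a hypothesis with only finitely many errors goes back to Cover \cite{Cover} and Dembo and Peres \cite{DP}, and alternating between two hypotheses, as in Section \ref{sec:char}, is the usual way to disprove it. Related questions about the descriptive complexity of topological invariants are studied in \cite{AH,HM}. We are not aware of earlier versions of Theorems \ref{thm:main}, \ref{thm:coh} or \ref{thm:char}.

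\section{Reconstruction of the manifold}\label{sec:recon}

Probability enters this section only through the next lemma. Put $\delta_n=1/\log(n+2)$.

\begin{lemma}\label{lem:dense}
Suppose that Assumption \ref{ass} holds and that, for large $n$, the distances between $x_1,\dots,x_n$ are observed with error at most $\delta_n$. Then almost surely the observed matrix has resolution $\delta_n$ for all large $n$.
\end{lemma}

\begin{proof}
A maximal $\delta_n/2$-separated subset of $\M$ has at most $a^{-1}(4/\delta_n)^b$ points. The probability that one of the balls of radius $\delta_n/2$ around these points contains no sample is at most $a^{-1}(4/\delta_n)^b\exp(-na(\delta_n/2)^b)$. This is summable, so Borel--Cantelli applies.
\end{proof}

\subsection{The finest nerve}
Let $\F$ be a family of polyhedra. Given $D$ and $\delta$, choose a clustering $\hat c$ of least width among those whose nerve belongs to $\F$, breaking ties in a fixed order. We call $\widehat T=T(\hat c)$ the \emph{finest nerve in $\F$}.

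\begin{theorem}\label{thm:main}
Let $\M$ be a closed $m$-manifold with any compatible metric $d$, and let $\alpha>0$. There is $\delta_*>0$ with the following property. If $D$ has resolution $\delta\le\delta_*$, then the finest nerve $\widehat T$ among closed $m$-manifolds exists, and there is a homeomorphism $h\colon\widehat T\to\M$ such that
\begin{equation}\label{eq:close}
d(h(y),x_i)\le\alpha\qquad\text{for all }i\in[n],\ y\in\St(\hat c(i)).
\end{equation}
In particular, under Assumption \ref{ass} and with $\delta=\delta_n$, almost surely $\widehat T$ is homeomorphic to $\M$ for all large $n$, and \eqref{eq:close} holds with $\alpha=\alpha_n\to0$.
\end{theorem}

We need two lemmas, in which $\M$ may be any polyhedron of dimension $m$ and $D$ has resolution $\delta$. The first shows that every triangulation of $\M$ occurs as a nerve once $\delta$ is small.

For a triangulation $T$ of $\M$, let $\mesh(T)$ be the largest $d$-diameter of a simplex. Call $T$ \emph{$t$-stable} if each barycentric coordinate changes by less than $1/(m+1)$ between points at distance at most $t$. By uniform continuity, $\M$ has triangulations of arbitrarily small mesh, and each of them is $t$-stable for some $t>0$. Let $c_T(i)$ be a vertex of $T$ whose barycentric coordinate at $x_i$ is largest.

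\begin{lemma}\label{lem:exist}
Suppose that $T$ is $t$-stable and $5\delta\le s\le t-\delta$. Then $c_T$ defines a simplicial map $R_s\to T$ which sends each simplex containing $i$ into the carrier of $x_i$, and $c_T\circ\phi$ is homotopic to the identity. Moreover, $c_T$ is a clustering with nerve $T$ and width at most $2\mesh(T)+\delta$.
\end{lemma}

\begin{proof}
The coordinate of the vertex $c_T(i)$ is at least $1/(m+1)$ at $x_i$. By stability, $c_T(i)$ is a vertex of the carrier of every point within $t$ of $x_i$. If $i$ and $j$ lie in a simplex of $R_s$, then $d(x_i,x_j)\le t$, so $c_T(j)$ is a vertex of the carrier of $x_i$. This proves the first claim.

Since $2\delta\le t$, the point $c_T(\phi(x))$ lies in the carrier of $x$ for every $x\in\M$. Hence $c_T\circ\phi$ is linearly homotopic to the identity. A continuous map of a simplex which sends each face into itself is onto, so $c_T\circ\phi$ is onto. Thus every simplex of $T$ is the image of a simplex of $R_{5\delta}$. Finally, the points of the cluster $v$ lie in $\St(v)$, which bounds the width.
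\end{proof}

The second lemma shows that $\M$ maps with small fibers onto the nerve of any clustering of small width.

\begin{lemma}\label{lem:sound}
Let $c$ be a clustering of width $w$ whose nerve is a polyhedron. There is a continuous surjection $G\colon\M\to T(c)$ such that
\begin{equation}\label{eq:sound}
G(x)\in\St(c(i))\quad\Longrightarrow\quad d(x,x_i)\le 3w+17\delta .
\end{equation}
In particular, the fibers of $G$ have diameter at most $6w+34\delta$.
\end{lemma}

\begin{proof}
The map $c\circ\phi$ sends the open ball of radius $2\delta$ around $x_j$ into $\St(c(j))$. These stars are contractible and cover $T(c)$. By Lemma \ref{lem:fill}, we can modify $c\circ\phi$ to a continuous surjection $G$ such that, for each $x$, there is $j$ with $d(x,x_j)<2\delta$ and $G(x)\in\St(c(j))$.

If also $G(x)\in\St(c(i))$, then the two stars share a vertex. Hence $c(i)$ and $c(j)$ are joined by a path of at most two edges. Each cluster has $d$-diameter at most $w+\delta$, and adjacent clusters contain points at distance at most $6\delta$. Therefore $d(x_i,x_j)\le3(w+\delta)+12\delta$, which gives \eqref{eq:sound}.
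\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eps\le\alpha$ be given by Theorem \ref{thm:ferry} for $\alpha/2$. Fix a triangulation $T$ with $\mesh(T)<\eps/24$, and choose $\delta_*<\eps/80$ such that $T$ is $6\delta_*$-stable. By Lemma \ref{lem:exist}, the finest nerve exists and $w=w(\hat c)\le2\mesh(T)+\delta$. Then $6w+34\delta<\eps$, so Lemma \ref{lem:sound} gives an $\eps$-map $G\colon\M\to\widehat T$. Let $h$ be the homeomorphism from Theorem \ref{thm:ferry}. If $y\in\St(\hat c(i))$, write $y=G(x)$. Then
\[
d(h(y),x_i)\le d(h(G(x)),x)+d(x,x_i)\le\alpha/2+\eps/2\le\alpha .
\]
The last assertion follows from Lemma \ref{lem:dense}.
\end{proof}

\begin{remark}
In high dimensions no algorithm decides whether a complex is a manifold. For smooth $\M$ this is not an obstacle. One can certify that a complex is a combinatorial manifold by searching for a common subdivision of each vertex link and the boundary of a simplex. Admit only the nerves for which this search ends within $n$ steps. For each $\alpha$ the proof uses one fixed triangulation, so the almost sure statement of Theorem \ref{thm:main} holds for the resulting algorithm.
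\end{remark}

\subsection{The cohomology ring in polynomial time}
Let $\K$ be a field over which the closed $m$-manifold $\M$ is orientable; $\K=\Z/2$ is always allowed. Coefficients in this subsection are in $\K$. The idea is to identify the fundamental class exactly, and then to discard the classes which have no Poincar\'e dual.

For $s\ge5\delta$, let $I_s$ be the image of $H_m(R_{5\delta})\to H_m(R_s)$. Let $\hat s$ be the least $s\ge5\delta$ with $\dim I_s\le1$, and let $z$ span $I_{\hat s}$. Let $A$ be the cohomology ring of $R_{\hat s}$ modulo degrees above $m$, and put
\[
\widehat H=A\big/\{u\in A:\langle u\smile v,z\rangle=0\text{ for all }v\in A\}.
\]
Only the $(m+1)$-skeleta of $O(n^2)$ complexes are involved. For fixed $m$, the ring $\widehat H$ is therefore computed with polynomially many comparisons and field operations.

\begin{theorem}\label{thm:coh}
Let $D$ have resolution $\delta$. Suppose that $\M$ has a $6\delta$-stable triangulation $T$ and a $(\mesh(T)+6\delta)$-stable triangulation $T_0$. Then $\widehat H$ is isomorphic to $H^*(\M)$ as a graded ring. For every compatible metric, such triangulations exist once $\delta$ is small enough. In particular, under Assumption \ref{ass} and with $\delta=\delta_n$, almost surely $\widehat H\cong H^*(\M)$ for all large $n$.
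\end{theorem}

\begin{proof}
Put $s_1=\mesh(T)+5\delta$. For $5\delta\le s\le s_1$, Lemma \ref{lem:exist} applied to $T_0$ shows that $\phi\colon\M\to R_s$ has a left homotopy inverse. Thus $\phi^*$ is onto, and $\phi_*[\M]$ is a nonzero element of $I_s$.

We claim that the inclusion $R_{5\delta}\to R_{s_1}$ is homotopic to $\phi\circ c_T$. Let $p$ lie in a simplex $\sigma$ of $R_{5\delta}$. By Lemma \ref{lem:exist}, $d(c_T(p),x_i)\le\mesh(T)$ for every vertex $i$ of $\sigma$. Every vertex $j$ of the carrier of $\phi(c_T(p))$ satisfies $d(c_T(p),x_j)<2\delta$, so $D_{ij}\le s_1$. Hence $p$ and $\phi(c_T(p))$ lie in a common simplex of $R_{s_1}$, and the linear homotopy proves the claim.

It follows that $I_{s_1}$ is spanned by $\phi_*[\M]$, so $\hat s\le s_1$. By the first paragraph, $z$ is a nonzero multiple of $\phi_*[\M]$. After rescaling $z$,
\[
\langle u\smile v,z\rangle=\langle\phi^*u\smile\phi^*v,[\M]\rangle .
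\]
Since $\phi^*$ is onto, Poincar\'e duality shows that this vanishes for all $v$ exactly when $\phi^*u=0$. Therefore $\widehat H=A/\ker\phi^*\cong H^*(\M)$.

For existence, fix any triangulation $T_0$, say $t_0$-stable. Choose $T$ with $\mesh(T)<t_0/2$, and then take $\delta$ small.
\end{proof}

A closed surface is determined by its cohomology ring over $\Z/2$. For $m=2$ the homeomorphism type is thus learned in polynomial time.

\subsection{Dependence on the metric}
Now let $(\M,g)$ be a smooth closed Riemannian manifold with geodesic distance $d_g$. For a compatible metric $d$, put
\[
\omega(r)=\sup_{d_g(x,y)\le r}d(x,y),\qquad \beta(r)=\inf_{d_g(x,y)\ge r}d(x,y).
\]
A pointwise version of $\beta$ appears in the error bound of \cite{XS}. The next result bounds the required resolution using these functions at only two scales.

\begin{proposition}\label{prop:nonasymp}
There is $\kappa\in(0,1)$, depending on $(\M,g)$ but not on $d$, with the following property. Suppose that $D$ has resolution $\delta$ and that, for some $r\in(0,\kappa]$,
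\[
\omega(r)\le\kappa\beta(\kappa)\qquad\text{and}\qquad\delta\le\kappa\beta(r).
\]
Then $\widehat T$ is homeomorphic to $\M$, and $\widehat H\cong H^*(\M)$.
\end{proposition}

\begin{proof}
Constants $C$ depend only on $(\M,g)$. The $k$-fold edgewise subdivision \cite{EG} of a smooth triangulation has simplices of $d_g$-diameter at most $C/k$ and $Ck$-Lipschitz barycentric coordinates. Take $k$ to be a small multiple of $1/r$. For each small $r$, this gives a triangulation $T_r$ which is $t$-stable for every $t<\beta(r)$. Since $\omega$ is subadditive, $\mesh(T_r)\le C\omega(r)$.

If $\kappa<1/6$, then $T_r$ is $6\delta$-stable. Also $\delta\le\beta(r)\le\omega(r)$. By Lemmas \ref{lem:exist} and \ref{lem:sound}, $\M$ maps onto $\widehat T$ with fibers of $d$-diameter at most $C\omega(r)\le C\kappa\beta(\kappa)$. For small $\kappa$ this is less than $\beta(\kappa)$, so the fibers have $d_g$-diameter at most $\kappa$. Theorem \ref{thm:ferry} for $(\M,d_g)$ now gives the first claim, if $\kappa$ is small enough. Likewise $\mesh(T_r)+6\delta<\beta(\kappa)$, so Theorem \ref{thm:coh} applies with $T=T_r$ and $T_0=T_\kappa$.
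\end{proof}

Suppose that $\omega(s)\le\delta$ and $0<s,p\le1/2$. The argument of Lemma \ref{lem:dense} shows that $n\ge Cs^{-m}\log(1/(sp))$ uniform samples give resolution $\delta$ with probability at least $1-p$.

\begin{remark}
If $d_g\le d\le Ld_g$, we may take $r=\kappa^2/L$, so resolution $\kappa^3/L$ suffices. No method can improve on the order $1/L$. To see this, let $\M$ and $\cN$ be smooth closed $m$-manifolds, and let $d_0$ be the length metric on the wedge $\M\vee\cN$. Define $G\colon\M\to\M\vee\cN$ as follows. Map the ball of radius $1/L$ around the base point onto $\cN$, with its boundary going to the base point, and stretch the surrounding annulus over the ball of radius $2/L$. This can be done with Lipschitz constant $O(L)$. Then
\[
d(x,y)=3\max\{d_0(G(x),G(y)),\,\min(d_g(x,y),1/L)\}
\]
satisfies $d_g\le d\le CLd_g$. Exchanging $\M$ and $\cN$ gives such a metric on $\cN$. The distance matrix of a fine net in $(\M\vee\cN,3d_0)$ has resolution $O(1/L)$ for both.
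\end{remark}

\section{Necessary and sufficient conditions for learnability}\label{sec:char}

Let $\theta$ be a topological invariant on a family $\F$ of polyhedra, with values in a countable set. An \emph{estimator} is a sequence of measurable, possibly randomized, functions $\hat\theta_n$ of the matrix $(d(x_i,x_j))_{i,j\le n}$. It is \emph{consistent} for $(\M,d,\mu)$ if $\mathbb P(\hat\theta_n=\theta(\M))\to1$.

\begin{theorem}\label{thm:char}
Suppose that $b$ is larger than the dimension of every member of $\F$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some estimator is consistent for every $\M\in\F$, every compatible metric and every nonatomic $\mu$ satisfying Assumption \ref{ass} with exponent $b$.
\item[(b)] For each $\M\in\F$ there is $\eps>0$ such that $\theta(\cN)=\theta(\M)$ whenever $\M$ has an $\eps$-map onto $\cN\in\F$.
\item[(c)] For every $\M\in\F$, every compatible metric and every $\mu$ satisfying Assumption \ref{ass} with any exponent, the finest nerve in $\F$, with $\delta=\delta_n$, almost surely satisfies $\theta(\widehat T)=\theta(\M)$ for all large $n$.
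\end{enumerate}
\end{theorem}

By compactness, (b) does not depend on the compatible metric used to measure the fibers. We state the consequences before giving the proof.

\subsection{The role of the hypotheses}

\begin{corollary}\label{cor:nothing}
Let $\F$ be the family of all closed manifolds, or the family of compact connected smooth $m$-manifolds with nonempty boundary. If an estimator of $\theta$ is consistent on $\F$ whenever Assumption \ref{ass} holds, then $\theta$ is constant.
\end{corollary}

\begin{proof}
Let $\M,\M'$ be closed manifolds. Apply Lemma \ref{lem:fill} to the map $x\mapsto(x,0)$ from $\M$ to $\M\times[0,1]$, the open stars of a fine triangulation, and the sets $\St(v)\times[0,1]$. We obtain a surjection $\M\to\M\times[0,1]$ whose first coordinate is as close as we like to the identity. Composing the second coordinate with a Peano curve in $\M'$ gives an $\eps$-map of $\M$ onto $\M\times\M'$, for any $\eps$. Theorem \ref{thm:char}, applied to these three manifolds, gives $\theta(\M)=\theta(\M\times\M')=\theta(\M')$.

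For the second family, cut the $m$-ball by a hyperplane into a piece $B_1$ and a piece $B_2$ of diameter less than $\eps$, meeting in a disc $E$. Given $\cN\in\F$, identify $E$ with a smooth disc in $\partial\cN$, so that $B_1\cup_E\cN$ is homeomorphic to $\cN$. Map $B_1$ by the identity. Map $B_2\cong E\times[0,1]$ onto $\cN$ by first contracting $E$ to a point and then following a Peano curve. This is an $\eps$-map, so $\theta(\cN)$ is the value of $\theta$ on the ball.
\end{proof}

The dimension can be learned, however, if the exponent is not too large.

\begin{theorem}\label{thm:dim}
There is a rule, using neither $m$ nor $a$ nor $b$, for which the almost sure conclusions of Theorems \ref{thm:main} and \ref{thm:coh} hold whenever Assumption \ref{ass} holds with some $b<m+1$. For every $b>m+1$ and every closed $m$-manifold $\M$, no estimator consistently distinguishes $\M$ from $\M\times\mathbb S^1$ under Assumption \ref{ass} with exponent $b$.
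\end{theorem}

\begin{proof}
Let $Z_n$ be the size of a maximal set of indices with pairwise $D_{ij}>3\delta_n$. Suppose that $D$ has resolution $\delta_n$. The balls of radius $\delta_n$ around the corresponding points are disjoint, so $Z_n\le a^{-1}\delta_n^{-b}$. The closed balls of radius $5\delta_n$ cover $\M$. By Szpilrajn's theorem \cite[Chapter VII]{HW}, $(\M,d)$ has positive $m$-dimensional Hausdorff measure, so $Z_n\ge a'\delta_n^{-m}$ for some $a'>0$. If $b<m+1$, then
\[
\hat m_n=\left\lfloor\frac{\log Z_n+\sqrt{\log(1/\delta_n)}}{\log(1/\delta_n)}\right\rfloor
\]
therefore equals $m$ for all large $n$, and we use it in place of $m$. The second statement follows from Theorem \ref{thm:char} and the $\eps$-maps in the proof of Corollary \ref{cor:nothing}.
\end{proof}

Some condition on the sampling measure is also necessary.

\begin{proposition}\label{prop:nomass}
Let $\M$ and $\cN$ be any two nonhomeomorphic polyhedra. No estimator distinguishes them consistently for all compatible metrics and all nonatomic measures of full support.
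\end{proposition}

On a closed manifold, any two nonatomic probability measures of full support differ by a homeomorphism \cite{OU,Fathi}. For smooth closed manifolds, all of these negative results thus hold in the setting of \cite{XS}, with uniform samples and a topological embedding.

\subsection{Proofs of Theorem \ref{thm:char} and Proposition \ref{prop:nomass}}
We will move back and forth between $\M$ and other members of $\F$, while preserving exactly all distances on a set which carries most of the mass.

In this subsection, polyhedra are realized linearly in Euclidean spaces with diameter at most $1$, and ``Lipschitz'' refers to the Euclidean distance $|\cdot|$. Fix $q<b$ larger than the dimension of every member of $\F$. Call a metric $d$ on a polyhedron $P$ \emph{tame} if it is bi-Lipschitz equivalent to the Euclidean distance and, for every $j\ge1$, $P$ is covered by at most $2^{jq}$ open sets of $d$-diameter at most $2^{-j}$.

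A \emph{dust} is a finite disjoint union of bi-Lipschitz copies of the middle-thirds Cantor set. It is compact and nowhere dense, and it can be cut into finitely many arbitrarily small such copies. Every nonempty open subset of a polyhedron contains a segment. So if we assign a nonempty open set to each piece, we can embed the pieces in their assigned sets, disjointly and avoiding any given dust, by a map which is bi-Lipschitz on their union. We refer to this as \emph{placing} the dust.

A sequence of \emph{layers} for $(P,d)$ is a finite or infinite sequence of disjoint dusts $K_1,K_2,\dots$ carrying nonatomic probability measures $\nu_1,\nu_2,\dots$ such that
\begin{equation}\label{eq:layer}
\nu_j\{y:d(x,y)\le2^{-j}\}\ge2^{-jq}\qquad\text{for all }x\in P .
\end{equation}
If $d$ is tame, every finite sequence of layers extends to an infinite one: place Cantor sets of equal mass in the nonempty members of the $j$th cover. An infinite sequence defines the nonatomic probability measure
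\begin{equation}\label{eq:mu}
\mu=\sum_{j\ge1}\frac{\nu_j}{j(j+1)} .
\end{equation}
Since $q<b$, this measure satisfies Assumption \ref{ass} with exponent $b$. The layers after the $J$th have total mass $1/(J+1)$.

\begin{lemma}\label{lem:transfer}
Let $d$ be a tame metric on $P$, and let $K$ be the union of layers $K_1,\dots,K_J$. Let $Q$ be a polyhedron of dimension less than $q$. Suppose that $u\colon Q\to P$ and $\ell\colon K\to Q$ are Lipschitz and $u\circ\ell=\id_K$. Then, for all small $\rho>0$, the metric
\[
d'(y,y')=\max\{d(u(y),u(y')),\,\rho|y-y'|\}
\]
is tame, $\ell$ is an isometric embedding of $(K,d)$ in $(Q,d')$, and $\ell$ carries the given layers to layers.
\end{lemma}

\begin{proof}
For $\rho\le1$ we have $\rho|y-y'|\le d'(y,y')\le L|y-y'|$, with $L$ independent of $\rho$. Since $\dim Q<q$, the required covers exist for all $j$ beyond some $J'$ which is independent of $\rho$. If $\rho\le2^{-J'}$, the remaining covers are the preimages under $u$ of those of $P$. For small $\rho$ we also have $\rho|\ell(x)-\ell(x')|\le d(x,x')$ on $K$, so $\ell$ is isometric. Finally, if $\rho\le2^{-J}$, $j\le J$ and $x\in K_j$, then $d(u(y),x)\le2^{-j}$ implies $d'(y,\ell(x))\le2^{-j}$. This gives \eqref{eq:layer} for $\ell_\#\nu_j$.
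\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Suppose that (b) holds. By Lemmas \ref{lem:dense} and \ref{lem:exist}, almost surely the finest nerve in $\F$ exists for large $n$ and its width tends to zero. Lemma \ref{lem:sound} then gives (c). Clearly (c) implies (a).

Suppose now that $\hat\theta_n$ is as in (a), but that (b) fails for some $\M\in\F$. We construct tame metrics $d_k$ on $\M$, each with a sequence of $J_k$ layers extending the previous sequence. Let $J_1=0$, and let $d_1$ be a small multiple of the Euclidean distance. Given stage $k$, let $K$ be the union of its layers and put
\begin{equation}\label{eq:gamma}
e_k=\min\Big\{1,\inf_{|x-x'|\ge1/k}d_k(x,x')\Big\},\qquad \gamma_k=2^{-k-3}\min_{i\le k}e_i .
\end{equation}

\textbf{1. Passing to another space.}
Let $C_\M,t_\M$ be the constants of Lemma \ref{lem:approx}. Choose $\eps\le t_\M$ so small that $|x-x'|\le(C_\M+1)\eps$ implies $d_k(x,x')\le\gamma_k$. Since (b) fails, there is an $\eps$-map $G$ of $(\M,|\cdot|)$ onto some $\cN\in\F$ with $\theta(\cN)\ne\theta(\M)$. By compactness there is $\xi>0$ such that
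\begin{equation}\label{eq:xi}
|G(x)-G(x')|\le\xi\quad\Longrightarrow\quad|x-x'|<\eps .
\end{equation}
Put $\xi'=\min\{\xi,\,t_\cN,\,\xi/C_\cN\}$. Place $K$ in $\cN$ by a bi-Lipschitz map $\ell$ with $|\ell-G|\le\xi'$ on $K$.

Let $\sigma\colon\cN\to\M$ be any right inverse of $G$. By \eqref{eq:xi}, $\sigma$ is $\eps$-continuous in the sense of Lemma \ref{lem:approx}, and $|\ell^{-1}-\sigma|\le\eps$ on $\ell(K)$. That lemma gives a Lipschitz map $F\colon\cN\to\M$ with $F\circ\ell=\id_K$ and $|F-\sigma|\le C_\M\eps$. Using \eqref{eq:xi} again,
\begin{equation}\label{eq:return}
|y-G(x)|\le\xi\quad\Longrightarrow\quad d_k(F(y),x)\le\gamma_k .
\end{equation}
Apply Lemma \ref{lem:transfer} to $F$ and $\ell$, with some $\rho\le\gamma_k$. We obtain a tame metric $d'$ on $\cN$ with $J_k$ layers. Extend them to an infinite sequence, and define $\mu'$ by \eqref{eq:mu}.

\textbf{2. Choosing a sample size.}
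The estimator is consistent for $(\cN,d',\mu')$. So there is $n_k\ge k$ such that, for these data, $\hat\theta_{n_k}=\theta(\cN)$ with probability at least $3/4$. Choose $J_{k+1}>\max\{J_k,4n_k\}$, and let $K'$ be the union of the first $J_{k+1}$ layers of $\cN$.

\textbf{3. Returning to $\M$.}
Since $G$ is onto, the preimage of every open ball of $\cN$ is a nonempty open set. We can therefore place $K'\setminus\ell(K)$ in $\M\setminus K$ so as to obtain a bi-Lipschitz map $\ell'\colon K'\to\M$ which extends $\ell^{-1}$ and satisfies $|G(\ell'(y))-y|\le\xi'$. Lemma \ref{lem:approx} gives a Lipschitz map $G'\colon\M\to\cN$ with $G'\circ\ell'=\id_{K'}$ and $|G'-G|\le\xi$.

Apply Lemma \ref{lem:transfer} to $d'$, $G'$ and $\ell'$, with some $\rho'\le\gamma_k$. We obtain a tame metric $d_{k+1}$ on $\M$ with $J_{k+1}$ layers. The first $J_k$ layers are the old ones, and $d_{k+1}=d_k$ on their union. By \eqref{eq:return}, $F\circ G'$ moves points by at most $\gamma_k$ in the metric $d_k$. Since $d_{k+1}(x,x')$ is the maximum of $d_k(FG'(x),FG'(x'))$ and two terms bounded by $\gamma_k$, we get
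\begin{equation}\label{eq:cauchy}
|d_{k+1}-d_k|\le2\gamma_k\qquad\text{on }\M\times\M .
\end{equation}

\textbf{4. Passing to the limit.}
By \eqref{eq:gamma} and \eqref{eq:cauchy}, the metrics $d_k$ converge uniformly to a continuous pseudometric $d$ with $|d-d_k|\le e_k/2$. Hence $d(x,x')\ge e_k/2$ whenever $|x-x'|\ge1/k$. So $d$ is a metric, and it is compatible because $\M$ is compact. Inequality \eqref{eq:layer} passes to uniform limits. The measure $\mu$ defined by \eqref{eq:mu} is therefore admissible in (a).

The map $\ell'$ of stage $k$ preserves measure and is an isometry from the first $J_{k+1}$ layers of $(\cN,d')$ onto those of $(\M,d)$. All of the first $n_k$ samples come from these layers with probability at least $1-n_k/(J_{k+1}+1)\ge3/4$. So the two distance matrices can be coupled to agree with probability at least $3/4$. For data from $(\M,d,\mu)$, it follows that
\[
\mathbb P\big(\hat\theta_{n_k}\ne\theta(\M)\big)\ge1/2\qquad\text{for every }k .
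\]
This contradicts (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nomass}]
We repeat the construction with the given $\cN$ at every stage. We drop the covering condition on tame metrics, and we drop \eqref{eq:layer}.

In Step 1, place $K$ in a segment $I\subset\cN$ by a map $\ell$. Extend $\ell^{-1}$ to a Lipschitz path $I\to\M$ by following shortest paths across the gaps. Let $F$ be the nearest point projection $\cN\to I$ followed by this path. Define $d'$ as before, and choose the further layers so that $\mu'$ has full support. Step 2 is unchanged.

In Step 3, extend $\ell^{-1}$ to a bi-Lipschitz map $\ell'\colon K'\to\M$ with $|\ell'-F|\le\eps$, where $\eps$ is chosen as before. Lemma \ref{lem:approx} gives a Lipschitz map $u\colon\M\to\M$ with $u\circ\ell'=F$ on $K'$ and $d_k(u(x),x)\le\gamma_k$. Extend $(\ell')^{-1}$ to a Lipschitz map $v$ from $\M$ to the convex hull of $\cN$, and put
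\[
d_{k+1}(x,x')=\max\{d_k(u(x),u(x')),\ \rho|v(x)-v(x')|,\ \rho'|x-x'|\}.
\]
For small $\rho'$, the map $\ell'$ is isometric and \eqref{eq:cauchy} holds. Before the next stage, add one layer in $\M$ which charges every Euclidean ball of radius $1/k$ centered in $\M$. Then $\mu$ has full support, and Step 4 gives the same contradiction.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $(\M,g)$ is a smooth closed Riemannian manifold, sampled from a density which is bounded away from zero.

\subsection{Wasserstein distances}
Let $\lambda$ be any probability measure, let $p\ge1$, and let $x\mapsto\Phi_x$ be a Lipschitz map from $\M$ to $L^p(\lambda;\R^N)$. Suppose only that the measures $\iota(x)=(\Phi_x)_\#\lambda$ are distinct. Since
\[
W_p(\iota(x),\iota(y))\le\|\Phi_x-\Phi_y\|_{L^p(\lambda)},
\]
$\iota$ is a topological embedding and Assumption \ref{ass} holds with $b=m$. By Theorem \ref{thm:dim}, $\M$ is recovered up to homeomorphism from the Wasserstein distances, even if its dimension is unknown. The template $\lambda$ may be singular, and the maps $\Phi_x$ need not be invertible. For example, they may be tomographic projections of the conformations of a molecule. No regularity of $W_p$ near the diagonal is needed.

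\subsection{Moving balls}
Let $\M\subset\R^N$, and let $\iota(x)$ be the uniform density on the ball of radius $\varrho\le1$ centered at $x$. For the unit circle this is the rotating ball of \cite{XS}, whose $L^2$ distance violates the hypotheses of that paper. After normalization, the $L^2$ distance is comparable to $\min\{1,\sqrt{|x-y|/\varrho}\}$, uniformly in $\varrho$. Hence Theorems \ref{thm:main} and \ref{thm:coh} apply, with $b=2m$.

In Proposition \ref{prop:nonasymp} we can take $r$ proportional to $\varrho$ and $\delta$ independent of $\varrho$. So $O(\varrho^{-m}\log(2/\varrho))$ samples suffice for a fixed confidence level. On the other hand, $W_2(\iota(x),\iota(y))=|x-y|$, so with the Wasserstein distance the same proposition gives a sample size independent of $\varrho$.

\subsection{Divergences}
Let $S\colon\M\times\M\to[0,\infty)$ be H\"older continuous and vanish exactly on the diagonal. Unlike the divergences in \cite{Xu}, it need not be symmetric, smooth or nondegenerate. Put
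\[
d(x,y)=\sup_{z\in\M}|S(x,z)-S(y,z)|,\qquad D_{ij}=\max_{k\le n}|S(x_i,x_k)-S(x_j,x_k)| .
\]
Then $d$ is a H\"older continuous metric. Almost surely the sample is $n^{-1/(2m)}$-dense for $d_g$ when $n$ is large, so $|D_{ij}-d(x_i,x_j)|\le\delta_n$ for large $n$. Thus $m$ and the values $S(x_i,x_j)$ suffice to reconstruct $\M$.

\section{Conclusion}
Under a polynomial lower bound on the mass of balls, a closed manifold of known dimension can be reconstructed from any compatible metric. More generally, whether a topological invariant can be learned is decided by a purely topological condition on maps with small fibers.

Several questions remain. We do not know a polynomial-time algorithm which produces a triangulation under the hypotheses of Proposition \ref{prop:nonasymp}. Theorem \ref{thm:dim} leaves open the exponent $b=m+1$. It would also be interesting to know whether a spectral method can be consistent in the generality of Theorem \ref{thm:main}.

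\appendix

\section{Proof of Theorem \ref{thm:ferry}}\label{app:ferry}

A continuous map $F\colon\cN\to\M$ is a \emph{$\zeta$-equivalence} if there are a continuous map $G\colon\M\to\cN$ and homotopies $FG\simeq\id$ and $GF\simeq\id$ such that the tracks of the first, and the images under $F$ of the tracks of the second, have diameter less than $\zeta$. The \emph{$\alpha$-approximation theorem} states that, for each closed $m$-manifold $\M$ with a compatible metric and each $\alpha>0$, there is $\zeta>0$ such that every $\zeta$-equivalence from a closed $m$-manifold to $\M$ is within $\alpha$ of a homeomorphism. It is proved in \cite{CF} for $m\ge5$, in \cite{FW} for $m=4$, and in \cite{J2,J3} for $m=2,3$, the last case using the Poincar\'e conjecture. See \cite[Theorem 4.7]{LN} for this formulation.

The argument below follows the ideas of \cite{Ferry}. We may realize $\M$ linearly in a Euclidean space and use the Euclidean distance. A right inverse of the $\eps$-map $G$ is $\eps$-continuous. By Lemma \ref{lem:approx}, there is a continuous $F\colon\cN\to\M$ with
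\[
|FG-\id|\le\eps':=(C_\M+1)\eps .
\]
The linear homotopy, followed by a neighborhood retraction, joins $FG$ to the identity with tracks of diameter $O(\eps)$. It suffices to join $GF$ to the identity by a homotopy whose tracks have small images under $F$, uniformly in $\cN$.

\textbf{1. Degree.}
Since $FG\simeq\id$, the map $G^*$ is onto in cohomology modulo $2$. So $G$ has nonzero degree modulo $2$, and $G^*$ is also injective by Poincar\'e duality. By Wu's formula, $G$ and $F$ preserve the first Stiefel--Whitney class. Their degrees with twisted integer coefficients are thus defined, and their product is $\pm1$. For every open $V\subset\cN$, the proper map $G^{-1}(V)\to V$ therefore has degree $\pm1$ over each component. By Poincar\'e duality it is onto in integral homology.

\textbf{2. Preimages of balls.}
Put $l=3^{m-1}$. Let $B_0\subset B_1\subset\dots\subset B_{2l}$ be open coordinate balls in $\M$, each containing the closed $\eps'$-neighborhood of the previous one, and put $V_i=F^{-1}(B_{2i})$. Then $G^{-1}(V_i)\subset B_{2i+1}$ and $G(B_{2i+1})\subset V_{i+1}$. So the composition
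\[
G^{-1}(V_i)\to V_i\to V_{i+1}
\]
is null-homotopic. By Step 1, the inclusion $V_i\to V_{i+1}$ is zero on reduced homology.

It is also trivial on fundamental groups. Indeed, let $V$ be a component of $V_i$. The map $G^{-1}(V)\to V$ lifts to the covering of $V$ defined by the kernel of $\pi_1(V)\to\pi_1(V_{i+1})$. Its degree is then zero if the covering has infinitely many sheets, and a multiple of the number of sheets otherwise. Hence there is only one sheet.

\textbf{3. Contractibility.}
We claim that $V_i\to V_{i+3^{k-1}}$ factors up to homotopy through a $k$-connected complex. For $k=1$, join the components of $V_i$ by a tree of $1$-cells and attach $2$-cells to kill the fundamental group. By Step 2, the inclusion extends over these cells. Given the claim for $k$, put $p=3^{k-1}$ and factor
\[
V_i\to Y\to V_{i+p}\to V_{i+2p}\to Y'\to V_{i+3p},
\]
with $Y,Y'$ both $k$-connected. The map $Y\to Y'$ is zero on $H_{k+1}$, and hence on $\pi_{k+1}$ by the Hurewicz theorem. It extends over $(k+2)$-cells which kill $\pi_{k+1}(Y)$, which proves the claim for $k+1$. Since $V_0$ is triangulable and has dimension at most $m$, the inclusion $V_0\to V_l$ is null-homotopic.

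\textbf{4. The homotopy.}
Cover $\M$ by the innermost balls of finitely many small chains as in Step 2. We see that for each $r>0$ there is $r'>0$, depending only on $\M$ and $r$, with the following property. If $\eps'\le r'$, then each subset of $\cN$ whose image under $F$ has diameter at most $r'$ contracts within a set whose image has diameter at most $r$.

Triangulate $\cN$ so that $F(\tau)$ has diameter at most $\eps'$ for each simplex $\tau$, and note that $|FGF-F|\le\eps'$. Construct a homotopy from $\id$ to $GF$ on the cells $\tau\times[0,1]$ by induction on $\dim\tau$, using this property to extend from the boundary of each cell. There are $m+1$ rounds, so the tracks have images of diameter less than $\zeta$ once $\eps$ is small in terms of $\M$ and $\zeta$. Thus $F$ is a $\zeta$-equivalence. For suitable $\zeta$ it is within $\alpha/2$ of a homeomorphism $h$, and $|hG-\id|<\alpha$ if $\eps'<\alpha/2$. \qed

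\section{Auxiliary lemmas}

Both lemmas are standard.

\begin{lemma}\label{lem:fill}
Let $G_0\colon P\to Q$ be a continuous map of polyhedra. Let $U_1,\dots,U_k\subset P$ be nonempty open sets, and let $A_1,\dots,A_k\subset Q$ be contractible polyhedra with $G_0(U_j)\subset A_j$. There is a continuous $G\colon P\to Q$ whose image contains every $A_j$ and such that, for each $x$, either $G(x)=G_0(x)$, or $x\in U_j$ and $G(x)\in A_j$ for some $j$.
\end{lemma}

\begin{proof}
Choose nonempty open sets $U_j'$ with disjoint closures $\overline{U_j'}\subset U_j$, and an arc in each. Map the $j$th arc onto $A_j$, by the Hahn--Mazurkiewicz theorem. Since $A_j$ is an absolute retract, this map extends to a map $\overline{U_j'}\to A_j$ which equals $G_0$ on the frontier. Put $G=G_0$ elsewhere.
\end{proof}

Call a map \emph{$t$-continuous} if every point has a neighborhood whose image has diameter at most $t$.

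\begin{lemma}\label{lem:approx}
For each polyhedron $P$ realized linearly in a Euclidean space, there are $C_P,t_P>0$ with the following property. Let $Q$ be another such polyhedron, let $0<t\le t_P$, and let $\sigma\colon Q\to P$ be $t$-continuous. Let $A\subset Q$ be closed, possibly empty, and let $v\colon A\to P$ be Lipschitz with $|v-\sigma|\le t$ on $A$. Then $v$ extends to a Lipschitz map $u\colon Q\to P$ with $|u-\sigma|\le C_Pt$.
\end{lemma}

\begin{proof}
Let $\pi$ be a piecewise linear, hence Lipschitz, retraction of a compact regular neighborhood onto $P$. Choose $t_P$ so that this neighborhood contains all points within $3t_P$ of $P$. Cover $Q$ by finitely many open sets whose images under $\sigma$ have diameter at most $t$. Averaging one value of $\sigma$ from each set with a Lipschitz partition of unity gives a Lipschitz map $u_0$ into the ambient space with $|u_0-\sigma|\le t$. The map $v-u_0$ on $A$ takes values in the closed ball of radius $2t$, so it extends to a Lipschitz map $u_1$ from $Q$ to that ball. Take $u=\pi\circ(u_0+u_1)$ and $C_P=3\operatorname{Lip}(\pi)$.
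\end{proof}

\end{document}
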